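# A Short Convergence Proof for Distributed Subgradient Protocols with Local Constraints and Delayed Feasibility Information

Claude

*Autonomous unpublished manuscript*

*Abstract*— **This paper gives a short, self-contained proof of the convergence theorem of Masubuchi et al. (MTNS 2014) for a distributed subgradient protocol with delayed feasibility information. The functions are convex and Lipschitz, the problem is solvable and strictly feasible, and the averaging is doubly stochastic on a fixed strongly connected graph. The theorem asserts that the agents reach consensus, that infinitely often they all satisfy their own constraints, and that the limit inferior of the averaged objective over those times is the optimal value. We telescope an exact identity for the mean of the agents before delay and disagreement enter, so no error term has to be summed. The step sizes need only be positive, vanishing and not summable. If they are also nonincreasing, the argument covers the variant that uses current subgradients.**

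## I. INTRODUCTION

The members of a network often have to agree on one decision although each knows only its own cost and its own constraints. Consensus-based subgradient methods address this task by alternating local steps with averaging among neighbors; see [1]-[3] and the survey [4].

Masubuchi, Tsukamoto, Wada, Morita, Asai, Ohta and Fujisaki [5] handle private inequality constraints with a distributed form of the switching subgradient method [6], [7]. The agents circulate feasibility bits, and after a delay these bits tell them whether to step on their objectives or on their violated constraints. The proof in [5] adapts the centralized argument of [7]. It bounds the effects of delay and disagreement by an error sequence, carries that sequence through a Lyapunov inequality for all agents, and shows that the accumulated error is finite. This requires square summability of the disagreement, for which [1] is cited.

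That is the only proof of the theorem known to us. (A related journal article [8] was not available to us, and the later work [9] concerns an exact penalty protocol.) The closest analysis without square summability is that of Wang and Ren [10], who also follow the mean of the agents. They treat unconstrained and projected methods without switching or delay, and they quote consensus from earlier work.

In this paper, we prove the theorem of [5] under its assumptions on the problem and the network, for all positive, vanishing, non-summable step sizes. The simplification comes from summing first and approximating afterwards. The mean of the agents satisfies an exact telescoping identity, which gives a bound on a limit inferior. A limit inferior is unchanged by terms that tend to zero, so delay and disagreement can then be discarded without knowing their rates. We prove consensus directly. We also prove the lower bound on the limiting objective value, which is part of the statement in [5] but is not argued there.

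The ingredients are classical. Comparison with a strictly feasible point and the division into two cases come from [5]-[7]. Contraction by a positive stochastic matrix is a standard consensus argument [4, Section II]. Bounding inner products before using the objective function is familiar from [11, Section 3.2] and [12], and auxiliary sequences are used to analyze delays in, e.g., [13]. Our contribution is an arrangement of these ideas that makes the error analysis unnecessary. No result of the cited papers is used in the proofs.

Section II states the problem. Section III recalls the main protocol of [5] and proves its convergence, and Section IV does the same for the variant with current subgradients. Section V gives two examples, and Section VI concludes.

### *Notation*

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $\partial\phi(x)$ for the subdifferential of $\phi$ at $x$. The symbol $o(1)$ denotes a scalar or vector that tends to zero as $k\to\infty$. For an infinite set $K$ of times, $\liminf_{k\in K}$ is taken as $k\to\infty$ within $K$.

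## II. PROBLEM FORMULATION

Each agent $i\in\{1,\dots,N\}$ holds two functions $f^i,g^i:\mathbf R^n\to\mathbf R$.

*Assumption 1:* Every $f^i$ and $g^i$ is convex.

*Assumption 2:* Every $f^i$ and $g^i$ is Lipschitz on $\mathbf R^n$ with constant $c$.

In particular, subgradients exist everywhere and have norm at most $c$. Put $f=\frac1N\sum_i f^i$ and $g=\max_i g^i$. The agents seek a common solution of

$$\min_{x\in\mathbf R^n} f(x)\quad\text{subject to}\quad g(x)\le0. \tag{1}$$

*Assumption 3:* Problem (1) has a minimizer $x_*$, with value $f_*=f(x_*)$.

*Assumption 4:* Some $x_s\in\mathbf R^n$ satisfies $g(x_s)<0$.

Agent $i$ receives messages from a fixed set $\mathcal J^i$ of agents. Let $\mathcal G$ be the directed graph with edges $(j,i)$, $j\in\mathcal J^i$, and let $W=(w^{ij})$ be the matrix of averaging weights.

*Assumption 5:* $\mathcal G$ is strongly connected, $W$ is doubly stochastic, and $w^{ij}>0$ exactly when $j\in\mathcal J^i\cup\{i\}$.

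We fix an integer $m\ge1$ no smaller than the diameter of $\mathcal G$. In [5], $m$ is the diameter.

## III. THE PROTOCOL WITH DELAYED SUBGRADIENTS

We begin by recalling the protocol. From arbitrary initial values $x_0^i$, the agents iterate

$$\xi_k^i=\sum_{j=1}^N w^{ij}x_k^j,\qquad x_{k+1}^i=\xi_k^i-b_kh_k^i. \tag{2}$$

Define the set of feasible times and the averaged objective value by

$$K=\{k\ge0:\ g^i(\xi_k^i)\le0\ \text{for all } i\},\qquad F_k=\frac1N\sum_{i=1}^N f^i(\xi_k^i).$$

Each agent keeps $m$ bits. It sets $\nu_{k+1}^i[m]=1$ if and only if $g^i(\xi_k^i)\le0$, and computes

$$\nu_{k+1}^i[\tau]=\prod_{j\in\mathcal J^i\cup\{i\}}\nu_k^j[\tau+1]\quad(1\le\tau<m),\qquad \eta_k^i=\prod_{j\in\mathcal J^i\cup\{i\}}\nu_k^j[1].$$

For $k\ge m$, expanding these $m$ nested products shows that $\eta_k^i$ is the product of the feasibility bits at time $k-m$ of all agents that can reach $i$ in at most $m$ edges. These are all the agents, so

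$$\eta_k^i=1\iff k-m\in K. \tag{3}$$

The directions are $h_k^i=0$ for $k<m$. For $k\ge m$ they are selected by the following rule, which each agent can apply because of (3):

$$h_k^i\in\begin{cases}\partial f^i(\xi_{k-m}^i)&\text{if } k-m\in K,\\ \partial g^i(\xi_{k-m}^i)&\text{if } g^i(\xi_{k-m}^i)>0,\\ \{0\}&\text{otherwise.}\end{cases} \tag{4}$$

*Assumption 6:* $b_k>0$, $b_k\to0$ and $\sum_k b_k=\infty$.

The proof has three steps. The first two use nothing about the directions except $\|h_k^i\|\le c$.

*Step 1: Consensus.* Let $\bar\xi_k$ and $\bar h_k$ be the means of $\xi_k^i$ and $h_k^i$ over $i$. Since $W$ is doubly stochastic,

$$\bar\xi_{k+1}=\bar\xi_k-b_k\bar h_k. \tag{5}$$

The deviations $\delta_k^i=\xi_k^i-\bar\xi_k$ therefore satisfy $\delta_{k+1}^i=\sum_j w^{ij}\delta_k^j+o(1)$. All entries of $W^m$ are positive, because any agent reaches any other in at most $m$ edges and $w^{ii}>0$. Let $\alpha>0$ be the smallest entry. Iterating $m$ times and using $\sum_j\delta_k^j=0$, we get

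$$\delta_{k+m}^i=\sum_{j=1}^N\big((W^m)_{ij}-\alpha\big)\delta_k^j+o(1).$$

The coefficients are nonnegative and add up to $\rho=1-N\alpha<1$. Hence $D_k=\max_i\|\delta_k^i\|$ satisfies $D_{k+m}\le\rho D_k+o(1)$. This implies that $D_k$ is bounded and that $\limsup D_k\le\rho\limsup D_k$. Thus

$$D_k\to0. \tag{6}$$

*Step 2: An exact identity.* Let $y_k=(\bar\xi_k+\bar\xi_{k+1})/2$. The increments in (5) tend to zero, so (6) gives

$$y_k-\xi_{k-d}^i\to0\quad\text{for every $i$ and every fixed integer } d\ge0. \tag{7}$$

Fix $z\in\mathbf R^n$. By (5), factoring a difference of squares yields

$$2b_k\langle\bar h_k,\,y_k-z\rangle=\|\bar\xi_k-z\|^2-\|\bar\xi_{k+1}-z\|^2. \tag{8}$$

The partial sums of (8) never exceed $\|\bar\xi_0-z\|^2$, whereas $\sum_k b_k=\infty$. Therefore $\liminf_k\langle\bar h_k,y_k-z\rangle\le0$. Since the $h_k^i$ are bounded, (7) with $d=m$ turns this into

$$\liminf_{k\to\infty}r_k\le0,\qquad r_k:=\frac1N\sum_{i=1}^N\langle h_k^i,\,\xi_{k-m}^i-z\rangle. \tag{9}$$

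*Step 3: Optimality.* Take any $z$ with $g(z)<0$, and apply the subgradient inequality to (4).

1) If $k-m\in K$, then $r_k\ge F_{k-m}-f(z)$.

2) If $k-m\notin K$, each agent with $g^i(\xi_{k-m}^i)>0$ contributes at least $g^i(\xi_{k-m}^i)-g^i(z)\ge-g(z)$ to the sum in (9). There is at least one such agent, and the others contribute zero. Hence $r_k\ge-g(z)/N>0$.

A subsequence attaining the limit inferior in (9) must eventually stay in case 1). Consequently,

$$K\text{ is infinite, and}\quad L:=\liminf_{k\in K}F_k\le f(z)\quad\text{whenever } g(z)<0. \tag{10}$$

It remains to identify $L$. Fix $t\in(0,1)$. The point $z=(1-t)x_*+tx_s$ has $g(z)<0$, so (10) and convexity give

$$L\le(1-t)f_*+tf(x_s). \tag{11}$$

For $k\in K$, Assumption 2 gives $g(\bar\xi_k)\le cD_k$ and $f(\bar\xi_k)\le F_k+cD_k$. By (6) and convexity, the point $(1-t)\bar\xi_k+tx_s$ is then feasible for all large $k\in K$. Its objective value lies between $f_*$ and $(1-t)(F_k+cD_k)+tf(x_s)$, and hence

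$$f_*\le(1-t)L+tf(x_s). \tag{12}$$

Letting $t\to0$ in (11) and (12) gives $L=f_*$. Together with (6), this proves the following theorem.

*Theorem 1:* Under Assumptions 1-6, every trajectory of the protocol (2), (4), from any initial values, satisfies

$$\lim_{k\to\infty}(\xi_k^i-\xi_k^j)=0\quad\text{for all } i,j. \tag{13}$$

Furthermore, $K$ is infinite, and its increasing enumeration $k_0<k_1<\cdots$ satisfies

$$g^i(\xi_{k_l}^i)\le0\quad\text{for all } i,l, \tag{14}$$

$$\liminf_{l\to\infty}\frac1N\sum_{i=1}^N f^i(\xi_{k_l}^i)=f_*. \tag{15}$$

*Remark 1:* The step sizes in [5] are positive, decreasing, square summable and not summable, so they satisfy Assumption 6. Thus Theorem 1 contains [5, Theorem 1].

*Remark 2:* The proof in [5] has three errors to estimate and sum: disagreement, delay, and the quadratic term $b_k^2\|h_k^i\|^2$. Here the midpoint removes the quadratic term from (8), and the other two are removed by (7) after the summation. The Lyapunov function over all agents and the contradiction hypothesis with its tolerances are not needed either.

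## IV. THE PROTOCOL WITH CURRENT SUBGRADIENTS

The second protocol of [5] stores no past subgradients. It replaces (4), for $k\ge m$, by

$$h_k^i\in\begin{cases}\partial f^i(\xi_k^i)&\text{if } k-m\in K,\\ \partial g^i(\xi_k^i)&\text{if } k-m\notin K\text{ and } g^i(\xi_k^i)>0,\\ \{0\}&\text{otherwise.}\end{cases} \tag{16}$$

For this protocol we retain the monotonicity assumed in [5].

*Assumption 7:* The sequence $b_k$ is nonincreasing.

The directions are still bounded by $c$, so (5)-(8) hold. The passage from (10) to $L=f_*$ did not use the rule (4). We therefore have to check only (10).

All directions vanish outside the set

$$T=\{k\ge m:\ k-m\in K\ \text{ or }\ k\notin K\}.$$

As observed in [5], such idle times cannot persist: for $k\ge m$, we have $k\in T$ if $k\notin K$, and $k+m\in T$ if $k\in K$. Let $b_k'=b_k$ on $T$ and $b_k'=0$ elsewhere. Assumption 7 gives $b_k'+b_{k+m}'\ge b_{k+m}$ for $k\ge m$, so $\sum_{k\in T}b_k=\infty$.

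Only times in $T$ contribute to the partial sums of (8). Step 2, now with $d=0$, therefore yields

$$\liminf_{k\in T}r_k'\le0,\qquad r_k':=\frac1N\sum_{i=1}^N\langle h_k^i,\,\xi_k^i-z\rangle.$$

Let $g(z)<0$ and $k\in T$.

1) If $k-m\in K$, then $r_k'\ge F_k-f(z)=F_{k-m}-f(z)+o(1)$, by (7) and Assumption 2.

2) If $k-m\notin K$, then $k\notin K$. Some agent violates its constraint at time $k$, and $r_k'\ge-g(z)/N>0$ as before.

Again a subsequence attaining the limit inferior eventually stays in case 1). This proves (10), and with it the next theorem.

*Theorem 2:* Under Assumptions 1-7, all conclusions of Theorem 1 hold for the protocol (2), (16).

*Remark 3:* In [5, Theorem 2], the right-hand side of (14) is $e_{k_l}$ for some positive square summable sequence $e_k$. Theorem 2 implies that statement with any such sequence. The additional hypothesis of [5] on subsequences of $b_k$ need not be imposed.

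## V. EXAMPLES

Both examples have $N=2$ and $m=1$, and can be checked by hand.

The first shows why the lower bound (12) needs an argument. Let $n=1$ and

$$f^1(x)=x,\quad f^2(x)=-x,\quad g^1=g^2\equiv-1,\quad W=\frac14\begin{bmatrix}3&1\\1&3\end{bmatrix},$$

with $x_0^1=x_0^2=0$. Then $f_*=0$ and every time is feasible. Either protocol gives $\xi_k^2=-\xi_k^1=a_k$, where $a_1=0$ and $a_{k+1}=(a_k+b_k)/2$ for $k\ge1$. Thus $F_k=-a_k<f_*$ for all $k\ge2$, so local feasibility does not imply $F_k\ge f_*$. Moreover, $a_{k+1}\ge b_k/2$ for $k\ge1$. For $b_k=1/\sqrt{k+1}$ the disagreement is therefore not square summable. Our proof applies to these step sizes, although the estimate on which [5] relies fails for them.

The second shows that Assumption 7 cannot simply be deleted from Theorem 2. Let $n=2$, $w^{ij}=1/2$, $f^i(u,v)=|v|-u$ and $g^i(u,v)=u$, so that $f_*=0$. Start both agents at $(0,5)$, and take $b_0=1$ and

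$$(b_{4l+1},b_{4l+2},b_{4l+3},b_{4l+4})=\Big(2^{-l},\,2^{-l},\,2^{1-l},\,\frac1{l+1}\Big),\qquad l\ge0.$$

Assumptions 1-6 hold. Under (16), each block consists of two objective steps, one constraint step that returns $u$ to zero, and one idle step. Block $l$ decreases $v$ by $2^{1-l}$, so $v>1$ at all times. Hence $F_k>1$ for every $k\in K$, and (15) fails.

## VI. CONCLUSION

We have derived both convergence theorems of [5] from a contraction for the disagreement, one telescoping identity, and convexity. Since the identity is summed before any approximation is made, it suffices that the effects of delay and disagreement tend to zero. Under Assumptions 1-5, the conclusions hold for the first protocol with all positive, vanishing, non-summable step sizes, and for the second when these are also nonincreasing.

## References

[1] A. Nedić and A. Ozdaglar: Distributed subgradient methods for multi-agent optimization, *IEEE Transactions on Automatic Control*, Vol. 54, No. 1, pp. 48-61 (2009)

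[2] A. Nedić, A. Ozdaglar and P. A. Parrilo: Constrained consensus and optimization in multi-agent networks, *IEEE Transactions on Automatic Control*, Vol. 55, No. 4, pp. 922-938 (2010)

[3] M. Zhu and S. Martínez: On distributed convex optimization under inequality and equality constraints, *IEEE Transactions on Automatic Control*, Vol. 57, No. 1, pp. 151-164 (2012)

[4] A. Nedić, A. Olshevsky and M. G. Rabbat: Network topology and communication-computation tradeoffs in decentralized optimization, arXiv:1709.08765 (2017)

[5] I. Masubuchi, J. Tsukamoto, T. Wada, R. Morita, T. Asai, Y. Ohta and Y. Fujisaki: Distributed multi-agent optimization with local constraints via a subgradient method with delayed information of feasibility, *Proceedings of the 21st International Symposium on Mathematical Theory of Networks and Systems* (2014)

[6] B. T. Polyak: A general method of solving extremum problems, *Soviet Mathematics Doklady*, Vol. 8, pp. 593-597 (1967)

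[7] S. Boyd and A. Mutapcic: Subgradient methods, Notes for EE364b, Stanford University (2008)

[8] I. Masubuchi et al.: Distributed multi-agent optimization based on a constrained subgradient method, *SICE Journal of Control, Measurement, and System Integration*, Vol. 8 (2015)

[9] I. Masubuchi, T. Wada, Y. Fujisaki and F. Dabbene: Distributed multi-agent optimization for Pareto optimal problem over unbalanced networks via exact penalty methods with equality and inequality constraints, *Proceedings of the 23rd International Symposium on Mathematical Theory of Networks and Systems* (2018)

[10] P. Wang and W. Ren: Distributed subgradient-based multi-agent optimization with more general step sizes, arXiv:1602.00048 (2016)

[11] Y. Nesterov: *Introductory Lectures on Convex Optimization*, Kluwer (2004)

[12] M. Zinkevich: Online convex programming and generalized infinitesimal gradient ascent, *Proceedings of the 20th International Conference on Machine Learning* (2003)

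[13] K. Mishchenko, F. Bach, M. Even and B. Woodworth: Asynchronous SGD beats minibatch SGD under arbitrary delays, arXiv:2206.07638 (2022)
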